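# The Limits of Adaptivity: A Critical Batch Size for Finding a Principal Component from Entry Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods are often run on a small block of a matrix that is too costly to read in full. It has been open whether an algorithm that chooses each entry after seeing the earlier ones can do substantially better. For estimating the top eigenvalue of a bounded $n\times n$ matrix within $\varepsilon n$, the known bounds on the number of entries were $\Omega(\varepsilon^{-2})$ and $\tilde O(\varepsilon^{-4})$.

We study this question in the Gaussian spiked Wigner model with signal $\delta$ per entry. We measure a budget of $q$ entries by the side $m=\sqrt{2q}$ of the block it would pay for. There is a critical batch size $m^*=\delta^{-2}$ with two properties:

- In every dimension, every adaptive algorithm has detection advantage $O(m/m^*)$ (*linear scaling*).
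- When $n$ is proportional to $m^*$, detection and weak recovery with probability tending to one are impossible for any fixed ratio $m/m^*<1$. A fixed block achieves both for $m/m^*>1$ (*sharp threshold*).

The first result shows that top eigenvalue estimation has query complexity $\tilde\Theta(\varepsilon^{-4})$. The second shows that adaptivity does not lower the Baik–Ben Arous–Péché threshold even by a constant factor.

## 1 Introduction

In many learning problems each entry of a matrix has a price, such as a similarity evaluation or a human judgment. The usual way to look for low-rank structure is to draw a mini-batch of $m$ indices and diagonalize the $m\times m$ block. One might hope to save entries by forming a rough guess of the principal component and querying where that guess is most informative.

The block method is well understood. Bhattacharjee et al. [BDD+24] showed that it estimates all eigenvalues of a symmetric matrix with bounded entries within $\varepsilon n$. Swartworth and Woodruff [SW25] proved that $m=\tilde O(\varepsilon^{-2})$ suffices, which is nearly the optimal block size. For general queries, however, the best lower bound we know is $\Omega(\varepsilon^{-2})$ entries [BCJ20, BDD+24]. Whether about that many can suffice was asked in [BDD+24].

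In spiked random matrices, the top eigenvector becomes informative at a sharp threshold [BBP05, BN11]. For a Gaussian spike, no test is reliable below it [PWBM18]; see [EKJ20] for other priors. Lower bounds are also known for observation patterns fixed in advance [LW16, AB18, GKKZ22], but their proofs use the independence of the pattern and the data. Adaptive lower bounds exist for matrix–vector queries [SER18] and for planted subgraphs, where a single entry is already biased [RS20, HMP24]. A recent quartic lower bound [CHKO26] concerns sampling tasks in quantum-inspired linear algebra. To our knowledge, neither the order nor the threshold of adaptive spike detection from entries was known.

We take the terms *critical batch size* and *linear scaling* from the analysis of mini-batch SGD by Ma, Bassily and Belkin [MBB18]. Under interpolation the sampling noise is purely multiplicative, so second moments satisfy a closed recursion. It is governed by

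$$\mathbb E[H_m^2]\preceq \tfrac{m-1}{m}H^2+\tfrac{\beta}{m}H,$$

where $H_m$ is a subsample of the covariance $H$ and $\beta$ bounds the squared norm of a data point. The two terms balance at the critical batch size, about $\beta/\lambda_1(H)$, which does not grow with the data set.

An analogous ratio appears in our lower bound. A row of our matrix has squared norm about $n$, and the spike adds about $\delta^2n$ to the top eigenvalue of the row covariance. The ratio is $m^*=\delta^{-2}$. To an arbitrary algorithm we attach a matrix iteration with purely multiplicative noise, which tracks what the algorithm has learned. Its entrywise second moments close, with growth factor at most $m/m^*$, however the queries are chosen. This gives two results:

1. **(Linear scaling.)** The detection advantage is $O(m/m^*)$, uniformly in $n$ and with no logarithmic loss.
2. **(Sharp threshold.)** Reliable detection or weak recovery requires the graph of queried entries to have spectral radius at least $(1-o(1))m^*$.

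The iteration has several antecedents. It is a Gaussian closure of a nonlinear filter [Kus67]. It resembles stochastic localization [Eld13] and the martingale methods for resolvents and spin glasses in [vSW19, ABSY21]. Its inverse is a version of the Bethe Hessian [SKZ14], and its power series coefficients play the role of non-backtracking walks [BLM15]. Our contribution is to control these objects under adaptive sampling and to turn that control into an information bound.

Section 3 proves linear scaling and applies it to eigenvalue estimation. Section 4 finds the exact threshold. One second-moment calculation is deferred to the appendix.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. Between matrices, $\le$ is entrywise. The spectral norm is monotone in this order on nonnegative matrices. The letter $C$ denotes absolute constants.

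**The model.** The matrix $Y$ is symmetric with zero diagonal. Under the planted law $P$,

$$Y_{uv}=\delta s_us_v+Z_{uv}\qquad(1\le u<v\le n),$$

where all $s_u$ and $Z_{uv}$ are independent standard Gaussians. Under the null law $Q$, we have $Y_{uv}=Z_{uv}$. Set $m^*=\delta^{-2}$.

An algorithm queries distinct pairs. Each choice, and the decision to halt, may depend on earlier answers and on a random seed. The *query graph* has the queried pairs as edges. Budgets are required to hold on every input.

**Continuous time.** Let $T=\binom n2$. If the $i$-th query is $\{u,v\}$, then during $(i-1,i]$ we reveal a path $y_t$. This path is a Brownian motion under $Q$ and has added drift $\delta s_us_v$ under $P$. The answer is $y_i-y_{i-1}$, which gives the transcript its correct law.

Inside time integrals, $\{u,v\}$ always denotes the current pair. Define

$$E_t=e_ue_v^\top+e_ve_u^\top,\qquad B_t=\delta^2\int_0^tE_r\,dr.$$

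After the algorithm halts, $E_t$ and all integrands involving the current pair are zero. Thus $B_T$ is the adjacency matrix of the query graph divided by $m^*$. With at most $q=m^2/2$ queries,

$$\|B_t\|\le\|B_t\|_F\le m/m^*. \tag{1}$$

Let $\mathcal F_t$ be the augmented filtration of the seed and the path, and let $\gamma_0$ be the density of $N(0,I)$. For a stopping time $\tau\le T$, Girsanov's theorem gives the planted joint law of $s$ and $\mathcal F_\tau$ as $\gamma_0(s)L_\tau(s)\,ds\,dQ$, where

$$\log L_t(s)=\delta\int_0^ts_us_v\,dy-\frac{\delta^2}{2}\int_0^ts_u^2s_v^2\,dr. \tag{2}$$

Unless stated otherwise, expectations are under $Q$.

**Martingale inequalities.** Let $W$ be a continuous local martingale in a Euclidean space with $W_0=0$. Write $\langle W\rangle$ for the sum of the quadratic variations of its coordinates. We use two standard facts.

- For $p\ge2$, the Burkholder–Davis–Gundy (BDG) inequality gives $\mathbb E\sup_t\|W_t\|^p\le C_p\mathbb E\langle W\rangle_T^{p/2}$. The constant is independent of dimension, and $C_2=4$.
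- If $W$ is real, then $Q(\sup_t|W_t|\ge x,\ \langle W\rangle_T\le b)\le2e^{-x^2/(2b)}$.

## 3 Multiplicative Noise and Linear Scaling: Arbitrary Dimension

**Theorem 1.** *For all $n$ and $\delta>0$, every test that makes at most $q=m^2/2$ adaptive queries satisfies*

$$|P(\text{accept})-Q(\text{accept})|\le C\,\frac{m}{m^*}.$$

The proof uses the symmetric matrix process

$$dG_t=\delta\,G_tE_tG_t\,dy_t,\qquad G_0=I. \tag{3}$$

It has a unique solution up to a possible explosion time, and we always stop it while it is bounded. Let $S_t(a,b)=\sup_{r\le t}G_r(a,b)^2$. The basic second-moment inequality is

$$\langle G_{ab}\rangle_t=\delta^2\int_0^t(G_{au}G_{vb}+G_{av}G_{ub})^2\,dr\le2(S_tB_tS_t)_{ab}. \tag{4}$$

This holds path by path, so it does not matter that $B_t$ depends on the observations.

We will use $N(0,G_t)$ as a substitute for the posterior of $s$. The following lemma bounds the cost of doing so.

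**Lemma 1.** *Suppose that $\|B_T\|\le1$ always, and that $G$ is uniformly bounded up to a stopping time $\tau\le T$. Then $G_\tau$ is positive definite. Let $\tilde Q$ be the law that draws the path up to $\tau$ from $Q$ and then draws $s\sim N(0,G_\tau)$. As laws of $s$ and $\mathcal F_\tau$,*

$$\mathrm{KL}(\tilde Q\,\|\,P)\le10\,\mathbb E\,\mathrm{tr}(B_\tau S_\tau^2).$$

*Proof.* Define $M$ by $M_0=I$ and

$$dM=-\delta E\,dy+\delta^2EGE\,dt. \tag{5}$$

Itô's formula gives $d(MG-I)=\delta(MG-I)EG\,dy$, so $MG=I$. Hence $G$ is never singular, and by continuity it stays positive definite. Let $\gamma_t$ be the density of $N(0,G_t)$. We have

$$s^\top EGEs=G_{vv}s_u^2+G_{uu}s_v^2+2G_{uv}s_us_v,$$

$$d\log\det M=-2\delta G_{uv}\,dy+\delta^2(G_{uu}G_{vv}+G_{uv}^2)\,dt.$$

Combine these with (2). The stochastic integrals involving $s$ cancel, leaving

$$\log\frac{\gamma_\tau(s)}{\gamma_0(s)L_\tau(s)}=-\delta\int_0^\tau G_{uv}\,dy+\frac{\delta^2}{2}\int_0^\tau\Big[(s_u^2-G_{uu})(s_v^2-G_{vv})-2G_{uv}s_us_v+G_{uv}^2\Big]dt.$$

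The first integral has mean zero. Write $\bar G=G_\tau$. By the Gaussian fourth-moment formula, the average of the bracket over $s\sim N(0,\bar G)$ is

$$(\bar G_{uu}-G_{uu})(\bar G_{vv}-G_{vv})+\bar G_{uv}^2+(\bar G_{uv}-G_{uv})^2.$$

With $h_a=\sup_{t\le\tau}|G_t(a,a)-1|$, this is at most $4h_uh_v+5S_\tau(u,v)$. Therefore

$$\mathrm{KL}(\tilde Q\|P)\le\mathbb E\Big[h^\top B_\tau h+\tfrac54\mathrm{tr}(B_\tau S_\tau)\Big].$$

By BDG and (4),

$$\mathbb E\,h^\top B_\tau h\le\mathbb E\|h\|^2\le8\,\mathbb E\,\mathrm{tr}(B_\tau S_\tau^2).$$

Finally, $S_\tau\ge I$ entrywise, so $S_\tau\le S_\tau^2$. ∎

**Proof of Theorem 1.** Put $\mu=m/m^*$. We may assume $\mu\le1$. Let

$$D_t(a,b)=\sup_{r\le t}\big(G_r(a,b)-I_{ab}\big)^2.$$

Let $\tau$ be the first time that $\|D_t\|_F=1$, or $T$ if there is none. Evaluate all matrices at $\tau$. Since $S\le2I+2D$, we have $\|S\|\le4$. Apply BDG with $p=4$ to each entry, and use (4) and (1):

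$$Q(\tau<T)\le\mathbb E\|D\|_F^2\le C\,\mathbb E\|SBS\|_F^2\le C\mu^2. \tag{6}$$

Because $B$ is nonnegative and has zero diagonal,

$$\mathrm{tr}(BS^2)\le4\,\mathrm{tr}\big(B(2D+D^2)\big)\le12\mu\|D\|_F.$$

Lemma 1 and (6) now give $\mathrm{KL}(\tilde Q\|P)\le C\mu^2$.

For any transcript event $F$, the event $F\cap\{\tau=T\}$ lies in $\mathcal F_\tau$. Pinsker's inequality yields

$$Q(F)-P(F)\le Q(\tau<T)+\sqrt{\mathrm{KL}(\tilde Q\|P)/2}\le C\mu.$$

Apply this to the acceptance event and its complement. ∎

### 3.1 Eigenvalue estimation in sublinear time

The dimension does not appear in Theorem 1. This gives a worst-case lower bound for matrices of any size.

**Corollary 1.** *There is $c>0$ such that the following holds for $0<\varepsilon\le c$ and $n\ge1/c$. Suppose that an adaptive algorithm estimates $\lambda_{\max}(X)$ within $\varepsilon n$, with probability $2/3$, for every symmetric $X\in[-1,1]^{n\times n}$. Then it needs at least $c\min\{n^2,\varepsilon^{-4}\}$ queries.*

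*The same bound holds for estimating $\max_{x\in\{\pm1\}^n}x^\top Xx$ within $\varepsilon n^2$.*

The second quantity determines the optimal cost of correlation clustering with two clusters.

*Proof.* By enlarging $\varepsilon$, we may assume $\varepsilon\ge3/\sqrt n$. Take $\delta=a\varepsilon$, where the absolute constant $a\ge1$ is fixed below. For $c$ small, $\delta\le1$. Let $X_{uv}=\mathrm{sign}(Y_{uv})$, with zero diagonal.

Under $Q$, we have $\|X\|\le3\sqrt n\le\varepsilon n$ with probability $1-o(1)$ [FK81].

Under $P$, take $x=\mathrm{sign}(s)$. Given $s$, the variables $x_ux_vX_{uv}$ for $u<v$ are independent, with means

$$\Pr\big(|N(0,1)|\le\delta|s_us_v|\big)\in[0,\delta|s_us_v|].$$

Their unconditional mean is at least $c_0\delta$, for an absolute $c_0\in(0,1]$. Variables on disjoint pairs are independent. Those sharing one index have covariance at most $\delta^2$. Their average therefore has variance $O(n^{-2}+\delta^2/n)=O(\delta^2/n)$. With $a=8/c_0$, Chebyshev's inequality gives $x^\top Xx\ge4\varepsilon n^2$ with probability $1-O(1/n)$.

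Thus, with probability $1-o(1)$, both normalized quantities are at most $\varepsilon$ under $Q$ and at least $4\varepsilon$ under $P$. Either estimator gives a test with advantage at least $1/4$. Theorem 1 forces $q=\Omega(\delta^{-4})$. ∎

The table compares the bounds for large $n$.

| Queries | Number of entries | Source |
|---|---|---|
| Random principal block | $\tilde O(\varepsilon^{-4})$ suffice | [SW25] |
| Arbitrary | $\Omega(\varepsilon^{-2})$ needed | [BCJ20, BDD+24] |
| **Arbitrary and adaptive** | $\Omega(\varepsilon^{-4})$ needed | Corollary 1 |

## 4 How Critical Is the Critical Batch Size: The Exact Threshold

From now on $\delta=\theta/\sqrt n$ with $\theta$ fixed, so $m^*=n/\theta^2$. This is the usual scaling, in which PCA on the full matrix succeeds for $\theta>1$. Theorem 1 leaves two questions:

- Can adaptivity save a constant fraction of the entries?
- Which property of the query graph determines success?

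*Strong detection* means that both error probabilities tend to zero. *Weak recovery* means producing a unit vector $\hat s$ with $P(\langle\hat s,s\rangle^2\ge\varepsilon n)\to1$ for some fixed $\varepsilon>0$.

### 4.1 Lower bound in terms of the query graph

**Theorem 2.** *Fix $\theta>0$ and $0<\rho<1$. Consider any sequence of adaptive algorithms whose query graphs have spectral radius at most $\rho m^*$.*

1. *For transcript events $F_n$, if $P(F_n)\to0$ then $Q(F_n)\to0$. In particular, strong detection is impossible.*
2. *Weak recovery is impossible.*

By Lemma 1, the main task is to keep $\|S_t\|$ bounded. Inequality (4) loses a constant factor, so it cannot reach every $\rho<1$ by itself. We will use it only on short intervals, and reset the bound after each interval with an exact calculation.

Define symmetric matrix processes

$$A_0=I,\qquad A_\ell(t)=\delta\sum_{i+j=\ell-1}\int_0^tA_iEA_j\,dy. \tag{7}$$

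The formal power series $G^z=\sum_\ell z^\ell A_\ell$ satisfies $dG^z=z\delta\,G^zEG^z\,dy$. The first lemma, proved in Appendix A, gives the second moments of its coefficients.

**Lemma 2.** *For each fixed $\ell$,*

$$\sup_{t\le T}\|A_\ell(t)\circ A_\ell(t)-B_t^\ell\|\to0$$

*in $Q$-probability, uniformly over adaptive algorithms.*

For an $m\times m$ block, $\|B_T^\ell\|$ is about $(m/m^*)^\ell$. Each step of the recursion therefore multiplies the second moment by $m/m^*$.

To control all coefficients together, fix a cutoff $\Lambda$ and a radius $R\in[1,2]$. For a scalar series $g$, set

$$|g|_R^2=\sum_{\ell\le\Lambda}(1+\ell)^2R^{2\ell}g_\ell^2.$$

Cauchy–Schwarz gives $\sum_{\ell\le\Lambda}R^\ell|g_\ell|\le(\pi/\sqrt6)|g|_R$. Since $1+i+j\le(1+i)+(1+j)$, Young's convolution inequality then gives $|gh|_R\le3|g|_R|h|_R$. Also $|zg|_R\le4|g|_R$. Hence

$$|zgh|_R\le12|g|_R|h|_R. \tag{8}$$

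For a time interval $\mathcal I$, let $N_R(\mathcal I)$ be the matrix with entries $\sup_{t\in\mathcal I}|G^z_t(a,b)|_R^2$. We write $N_R(t)$ for a single time.

**Lemma 3.** *Let $\mathcal I=[t_0,t_1]$ have length $T/J$. For every $K>0$, uniformly in $\Lambda$ and $R$,*

$$Q\big(\|N_R(t_0)\|\le K,\ \|N_R(\mathcal I)\|>20K\big)\le CK^4\theta^8/J^2.$$

*Proof.* Let $\sigma\in\mathcal I$ be a stopping time. We condition on $\mathcal F_\sigma$ and work on the event $\|N_R(\sigma)\|\le K$. Set

$$D_t(a,b)=\sup_{\sigma\le r\le t}|G_r^z(a,b)-G_\sigma^z(a,b)|_R^2.$$

Let $\sigma'$ be the first time that $\|D_t\|_F=K$, or $t_1$ if there is none. The matrix $N=N_R([\sigma,\sigma'])$ satisfies $N\le2N_R(\sigma)+2D_{\sigma'}$, so $\|N\|\le4K$.

Let $\Delta=B_{\sigma'}-B_\sigma$. Each pair is observed for at most unit time, so

$$\|\Delta\|_F^2\le2\delta^4T/J\le\theta^4/J.$$

By (8), the quadratic variation of $G^z(a,b)$ on $[\sigma,\sigma']$, in the Euclidean norm $|\cdot|_R$, is at most $288(N\Delta N)_{ab}$. As in (6), BDG gives

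$$\mathbb E\big[\|D_{\sigma'}\|_F^2\mid\mathcal F_\sigma\big]\le CK^4\theta^4/J,\qquad Q(\sigma'<t_1\mid\mathcal F_\sigma)\le CK^2\theta^4/J.$$

Apply this first from $t_0$ with bound $K$, and then from $\sigma'$ with bound $4K$. The probability that both runs stop before $t_1$ is at most $CK^4\theta^8/J^2$. Otherwise the two runs cover $\mathcal I$, and $\|N_R(\mathcal I)\|\le4K+16K$. ∎

**Proof of Theorem 2.** Fix $\alpha\in(0,1)$. Choose $R_0\in(1,2]$ with $R_0^2\rho<1$, and set

$$K=2+\sum_{\ell\ge0}(1+\ell)^2(R_0^2\rho)^\ell.$$

Choose $J$ so large that $J$ times the probability in Lemma 3 is at most $\alpha/2$. Put $t_j=jT/J$, and fix radii $R_0>R_1>\dots>R_J=1$. Choose $\ell_0$ such that

$$20K(R_{j+1}/R_j)^{2\ell_0}\le1\qquad\text{for all }j<J.$$

These constants depend on neither $n$ nor $\Lambda$.

*Step 1: bounding the series.* We have $\|B_t\|\le\rho$ for all $t$. For large $n$, Lemma 2 shows that with probability at least $1-\alpha/2$,

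$$\sup_t\sum_{\ell\le\ell_0}(1+\ell)^2R_0^{2\ell}\|A_\ell\circ A_\ell\|\le K-1. \tag{9}$$

Assume (9). Also exclude the $J$ events of Lemma 3, taken with radius $R_j$ on $[t_j,t_{j+1}]$. We claim that $\|N_{R_j}(t_j)\|\le K$ for every $j$.

For $j=0$ the matrix is $I$. If the claim holds at $j$, then $\|N_{R_j}([t_j,t_{j+1}])\|\le20K$. At time $t_{j+1}$,

$$N_{R_{j+1}}\le\sum_{\ell\le\ell_0}(1+\ell)^2R_0^{2\ell}A_\ell\circ A_\ell+(R_{j+1}/R_j)^{2\ell_0}N_{R_j}.$$

The right side has norm at most $K$, which proves the claim.

Summing over intervals gives $\|N_1([0,T])\|\le K':=20KJ$ with probability at least $1-\alpha$. These events decrease as $\Lambda$ grows, so the same statement holds with $\Lambda=\infty$. Call the resulting event $\Omega$.

*Step 2: returning to $G$.* Stop at the infimum of the times at which some $|G^z_t(a,b)|_1^2$ exceeds $K'$ for some finite cutoff. Up to this time, Cauchy–Schwarz gives

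$$\sum_{\ell>k}|A_\ell(a,b)|\le\sqrt{K'/k}\qquad(k\ge1).$$

The series therefore converges uniformly and boundedly, and we may sum the integrals in (7). The sum $\sum_\ell A_\ell$ solves (3), so it equals $G$ by uniqueness. On $\Omega$ there is no stop before $T$, and $G_{ab}^2\le2|G^z_{ab}|_1^2$. Hence $\|S_T\|\le2K'$ on $\Omega$.

Put $K''=2K'+1$. Let $\tau$ be the first time that $\|S_t\|=K''$, or $T$ if there is none. Then $Q(\tau<T)\le\alpha$. The entries of $B_\tau$ are at most $\delta^2$, so Lemma 1 gives

$$\mathrm{KL}(\tilde Q\|P)\le10\delta^2\,\mathbb E\,\mathbf 1^\top S_\tau^2\mathbf 1\le10\theta^2(K'')^2. \tag{10}$$

*Step 3: the two conclusions.* For an event $F$ determined by $s$ and $\mathcal F_\tau$, the data processing inequality gives

$$\tilde Q(F)\log\frac1{P(F)}\le\mathrm{KL}(\tilde Q\|P)+\log2.$$

By (10), if $P(F_n)\to0$ then $\tilde Q(F_n\cap\{\tau=T\})\to0$. For transcript events this yields $\limsup Q(F_n)\le\alpha$. Since $\alpha$ is arbitrary, part 1 follows.

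If weak recovery were possible, the same argument would apply to $F_n=\{\langle\hat s,s\rangle^2<\varepsilon n\}$. On $\{\tau=T\}$, however, the conditional mean of $\langle\hat s,s\rangle^2$ under $\tilde Q$ is

$$\hat s^\top G_T\hat s\le\|G_T\|_F\le\sqrt{K''n}.$$

Markov's inequality gives $\tilde Q(F_n\cap\{\tau=T\})\ge1-\alpha-o(1)$, a contradiction. ∎

### 4.2 Tightness of the bound

**Corollary 2.** *Fix $\theta>1$ and $p\in(0,1]$, and allow $p\binom n2$ adaptive queries. Strong detection and weak recovery are both impossible if $p<\theta^{-4}$. Both are possible without adaptivity if $p>\theta^{-4}$.*

*Proof.* By (1), $\|B_T\|\le\theta^2\sqrt p$, so the first claim follows from Theorem 2.

For the second, read a principal block of side $m=\lfloor\sqrt p\,n\rfloor$ and divide it by $\sqrt m$. Up to a diagonal matrix of vanishing norm, the result is a normalized Gaussian orthogonal ensemble matrix plus an independent rank-one spike. The strength of the spike tends to $b=\theta p^{1/4}>1$.

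By [BN11], the top eigenvalue of such a matrix tends to $b+1/b$, while under the null it tends to $2$. The squared overlap of the top eigenvector with the normalized spike tends to $1-b^{-2}$. Extending this eigenvector by zeros gives $\langle\hat s,s\rangle^2/n\to\sqrt p\,(1-b^{-2})>0$ in probability. ∎

### 4.3 Other budgets

Theorem 2 constrains only the spectral radius, so it covers other sampling rules as well.

**A budget for each row.** A graph of maximum degree $k$ has spectral radius at most $k$. Reading at most $\rho m^*$ entries in every row therefore fails for any fixed $\rho<1$, however those entries are chosen. The block above succeeds once $k/m^*$ is bounded away from one from above.

**Rectangular data.** A data matrix $\delta ab^\top+Z$ with independent standard Gaussian factors and proportional dimensions is an off-diagonal block of our model. Its query graph is bipartite, so $q$ queries give spectral radius at most $\sqrt q$. Strong detection and weak recovery thus require $(1-o(1))\delta^{-4}$ entries, even if both examples and features are selected adaptively.

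**Remark (scope).** Theorem 2 is proved for Gaussian spikes and fixed $\theta$. It rules out success with probability tending to one. We do not prove the reverse contiguity, or that the probability of weak recovery tends to zero. Corollary 1 concerns general symmetric matrices and does not cover a promise of positive semidefiniteness.

## Appendix A. Proof of Lemma 2

Write $\xi\prec b$ if, for all $\eta,k>0$, we have $Q(|\xi|>n^\eta b)\le n^{-k}$ for large $n$, uniformly over algorithms. Bounds below hold simultaneously for all times and matrix indices. A statement about a formal series means that statement for each fixed coefficient.

If a martingale satisfies $\langle W\rangle_T\prec b$, then $\sup_t\|W_t\|\prec\sqrt b$. To see this, stop when the quadratic variation reaches $n^\eta b$, and apply BDG with large $p$.

**Step 1: entries.** We claim that

$$A_\ell(a,b)\prec n^{-1/2}\qquad(\ell\ge1). \tag{11}$$

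Each pair is observed for at most unit time. By (7) and induction on $\ell$,

$$\langle A_\ell(a,b)\rangle_T\le2\ell\delta^2\sum_{i+j=\ell-1}\Big(\sum_c\sup_tA_i(a,c)^2\Big)\Big(\sum_c\sup_tA_j(c,b)^2\Big)\prec\frac1n.$$

This proves (11).

**Step 2: slow variation.** Call a matrix process $F$ *tame* if

$$\|F_t\|\prec1,\qquad\|F_t-F_r\|_F^2\prec\frac{1+|t-r|}{n}.$$

Sums, products, transposes and diagonal parts of tame processes are tame. We show that each $A_\ell$ is tame.

By (11), all columns of each $A_i$ have norm $\prec1$. Thus the quadratic variation of $A_\ell$, in the Frobenius norm, grows at rate $\prec1/n$. Applying the martingale bound on all intervals with integer endpoints gives the increment condition.

For a fixed unit vector $x$, the martingale $x^\top A_1x$ has quadratic variation at most $2\delta^2$. The exponential inequality and a $1/4$-net of size $9^n$ give $\|A_1\|\prec1$. The calculation following (5) also applies to formal series, and shows that

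$$(G^z)^{-1}=I-zA_1+z^2\delta^2\int_0^tEG^zE\,dr.$$

The symmetric matrix $\delta^2\int_0^tEA_jE\,dr$ has absolute row sums at most $2\theta^2\sup_{r,a,b}|A_j(a,b)|\prec1$. So every coefficient of $(G^z)^{-1}$ has norm $\prec1$. Each $A_\ell$ is a fixed polynomial in these coefficients, which gives $\|A_\ell\|\prec1$.

**Step 3: sampling a tame process.** If $F$ is tame, then

$$\int_0^T\big(F_t(u,v)^2+F_t(v,u)^2\big)\,dt\prec n^{5/3}. \tag{12}$$

Let $k=\lceil n^{2/3}\rceil$. Divide time into long windows of length $k^2$, and divide these into short windows of length $k$. Let $t'$ and $t''$ be the starts of the long and short windows containing $t$. Write

$$F_t=F_{t'}+(F_{t''}-F_{t'})+(F_t-F_{t''}).$$

Queries are distinct, so a matrix that is constant on a window contributes at most its squared Frobenius norm on that window. The contributions of the three terms are therefore, respectively,

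$$\prec(T/k^2+1)\,n,\qquad\prec(T/k+1)\,k^2/n,\qquad\prec Tk/n.$$

Each is $O(n^{5/3})$. This argument is deterministic once the two tameness bounds hold.

**Step 4: the second-moment equation.** Take two formal variables $z,w$. For the rest of the proof write

$$G=G^z,\qquad G'=G^w,\qquad\Pi=G\circ G'.$$

The constant coefficient of $\Pi$ is $I$, so $\Pi$ has a formal inverse. By (11), each nonconstant coefficient of $\Pi$ has diagonal entries $\prec n^{-1/2}$ and off-diagonal entries $\prec n^{-1}$. These bounds are preserved by matrix products. They consequently hold for

$$\Theta=\Pi^{-1}-I+zwB,$$

and in particular $\|\Pi^{-1}\|\prec1$. We will show that $\Theta$ is small in spectral norm.

Let $g_a,g'_a$ be the columns of $G,G'$. Itô's formula gives

$$d\Pi=\Xi\,dy+zw\delta^2(\Pi E\Pi+\Gamma)\,dt,$$

where

$$\Xi=\delta\big[z\,(GEG)\circ G'+w\,G\circ(G'EG')\big],$$

$$\Gamma=(g_u\circ g'_v)(g_v\circ g'_u)^\top+(g_v\circ g'_u)(g_u\circ g'_v)^\top.$$

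For $f,f'\in\{\pm1\}^n$, put $\varphi=\Pi^{-1}f$ and $\varphi'=\Pi^{-1}f'$. Apply Itô's formula to $\Pi^{-1}$. The term $\Pi E\Pi$ contributes $-zw\,dB$, which cancels in $\Theta$. Thus $\Theta_0=0$ and

$$d(f^\top\Theta f')=-\varphi^\top\Xi\varphi'\,dy-zw\delta^2\varphi^\top\Gamma\varphi'\,dt+(\Xi\varphi)^\top\Pi^{-1}(\Xi\varphi')\,dt. \tag{13}$$

For any vector $x$, the matrix $\mathrm{diag}(\Pi x)$ is the diagonal part of $G\,\mathrm{diag}(x)\,G'$. Expanding the formal inverse shows that $\Phi=\mathrm{diag}(\varphi)$ and $\Phi'=\mathrm{diag}(\varphi')$ are tame. For each coefficient, these bounds follow deterministically from bounds on finitely many $A_\ell$. They therefore hold on one event for all $f,f'$ at once.

We now bound the three terms of (13).

*The martingale term.* We have

$$\varphi^\top\big((GEG)\circ G'\big)\varphi'=\mathrm{tr}(E\,G\Phi'G'\Phi G).$$

This is the sum of the $(u,v)$ and $(v,u)$ entries of a tame process. The other half of $\Xi$ has the same form. By (12), the quadratic variation is $\prec\delta^2n^{5/3}=\theta^2n^{2/3}$, simultaneously for all $f,f'$.

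On the event that it is at most $n^{2/3+\eta}$, a deviation of $n^{5/6+\eta}$ has probability at most $2\exp(-n^{1+\eta}/2)$. A union bound over the $4^n$ pairs of sign vectors shows that this term is $\prec n^{5/6}$ for all of them at once.

*The first drift term.* We have $\varphi^\top(g_u\circ g'_v)=(G\Phi G')_{uv}$, and similarly for the other factors. Cauchy–Schwarz and (12) bound the integral by $\prec n^{2/3}$.

*The second drift term.* Put $F=G\Phi G'$. The $a$-th coordinate of $((GEG)\circ G')\varphi$ is $G_{au}F_{va}+G_{av}F_{ua}$. By (11) and $\|F\|\prec1$, this vector has squared norm at most $n^\eta$ times a finite sum of terms $F_{uv}^2$, $F_{vu}^2$ and $1/n$, where $F$ ranges over its relevant coefficients. The other half of $\Xi$ is treated in the same way. Hence (12) gives $\int_0^T\|\Xi\varphi\|^2dt\prec n^{2/3}$, and likewise for $\varphi'$. Since $\|\Pi^{-1}\|\prec1$, this drift also contributes $\prec n^{2/3}$.

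**Step 5: the spectral norm.** We have shown that $\|\Theta\|_{\infty\to1}\prec n^{5/6}$. The diagonal of $\Theta$ has spectral norm $\prec n^{-1/2}$ and $\infty\to1$ norm $\prec n^{1/2}$. So the off-diagonal part $\Theta^\circ$ satisfies

$$\|\Theta^\circ\|_{\infty\to1}\prec n^{5/6},\qquad\|\Theta^\circ\|_{1\to\infty}\prec n^{-1}.$$

The Riesz–Thorin theorem gives

$$\|\Theta^\circ\|\le2\big(\|\Theta^\circ\|_{\infty\to1}\|\Theta^\circ\|_{1\to\infty}\big)^{1/2}\prec n^{-1/12}.$$

Therefore $\|\Theta\|\prec n^{-1/12}$.

Finally, compare the coefficients of $(zw)^\ell$ in $\Pi=(I-zwB+\Theta)^{-1}$. On the left is $A_\ell\circ A_\ell$. On the right is $B^\ell$ plus finitely many products, each containing a coefficient of $\Theta$. Since $\|B\|\le\theta^2$,

$$\sup_{t\le T}\|A_\ell\circ A_\ell-B^\ell\|\prec n^{-1/12}.\qquad∎$$
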